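# The simulation cost of heavy tails for wide neural estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural estimator uses $N$ simulated data sets to learn a map from $m$ replicates to a parameter. Rödder, Hentschel and Engelke give conditions under which it matches the Bayes estimator when $\log N$ is of order $m^2\log m$. We determine how far this budget can be lowered for fully connected ReLU networks trained by gradient flow in the infinite-width kernel limit. For the logistic max-stable model with unit Fréchet margins, the best attainable risk is $\max\{m^{-1},(\log N)^{-5/2}\}$, up to powers of $\log m$. Bayes efficiency therefore costs $\log N=m^{2/5+o(1)}$. The lower bound holds for every fixed depth and all stopping times and weight decays. It allows clipped outputs and also covers Brown–Resnick models. The tails cause this cost: after taking logarithms of the data, which leaves the Bayes risk unchanged, $\log N\gg\log^2m$ suffices.

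## 1 Introduction

In a regular parametric model, $m$ independent replicates determine the parameter with quadratic risk of order $1/m$. When the likelihood is out of reach, one can try to attain this risk by simulating $N$ pairs of a parameter and a data set, and regressing the first on the second with a neural network. Max-stable distributions are a leading application.

Rödder, Hentschel and Engelke (2025), henceforth RHE, prove consistency of such estimators for a restricted empirical risk minimizer over fully connected networks. Their Section 6.2 gives a sufficient budget for Bayes efficiency, with $\log N$ of order $m^2\log m$. They suggest that regularized networks trained in practice may do better, but leave the training algorithm outside their analysis. They also single out heavy tails as a source of error. Their bound does not show how much the tails matter, since its leading term is the same for Gaussian and Fréchet data.

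We study both questions for wide networks, where gradient training has an exact description (Jacot et al., 2018). Our first result is that, on Fréchet data,

$$
\text{risk}\ \ge\ \frac{c}{(\log Nm)^{5/2}(\log m)^{11}} .
$$

With polynomially many simulations, the network does no better than a good estimator that keeps a polylogarithmic number of replicates. Second, we prove that the exponent $5/2$ is attained in the logistic model, which RHE use in their simulations. Third, we show that a logarithmic transformation of the inputs reduces the cost of efficiency to a quasi-polynomial one. This gives a statistical reason for a preprocessing step already used in practice (Sainsbury-Dale et al., 2024). The results concern the kernel limit. They give no lower bound for the exact minimizer of RHE or for training that learns features.

Among later guarantees, Jiang et al. (2026) prove efficiency of Deep Sets estimators with small training error, using moment estimators as we do in Section 3. The closest lower bounds are those of Ghorbani et al. (2021) and Donhauser et al. (2021). They show that rotation-invariant kernels learn only low-degree polynomials of high-dimensional, concentrated data. Fréchet samples are not concentrated, and for light tails a polynomial of logarithmic degree is already nearly efficient. Bun and Steinke (2015) show limits of polynomial approximation under heavy tails, for an unbounded loss. Our main difficulty is that the output is clipped, so a polynomial may be enormous on a rare event at little cost. We handle this with a weighted norm of all derivatives, an idea from work on Gaussian threshold functions (Kane, 2011; O'Donnell et al., 2020; Kelley and Meka, 2022). We need a version for non-Gaussian data that remains accurate on rare events.

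## 2 Setup and risk decomposition

### 2.1 Setup and notation

Let $\theta$ be uniform on a compact interval $\Theta$. Given $\theta$, let $Z=(Z^1,\dots,Z^m)\in\mathbb R^D$, $D=md$, consist of $m\ge2$ independent replicates with density $p_\theta$ on $\mathbb R^d$. The risk is $R(f)=\mathbb E(f(Z)-\theta)^2$, and $f_m^*$ is the Bayes estimator. The empirical risk on $N\ge2$ independent pairs $(Z_i,\theta_i)$ is $R_N$.

We write $\bar f$ for $f$ clipped to $\Theta$. A trained estimator is *Bayes efficient* if its expected risk divided by $R(f_m^*)$ tends to one. The norm $|\cdot|$ is Euclidean, also for arrays. Constants $c,C>0$ may depend on the model, on $\Theta$ and on the depth of the network.

### 2.2 Error decomposition

The input is centred at $z_0\in\mathbb R^D$, scaled by $\varsigma>0$, and given a bias coordinate:

$$\tilde z=((z-z_0)/\varsigma,\,1).$$

A fully connected ReLU network with this input, an output bias and Gaussian initial weights has tangent kernel

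$$
\mathcal K(z,z')=1+|\tilde z||\tilde z'|\,\kappa\Big(\frac{\langle\tilde z,\tilde z'\rangle}{|\tilde z||\tilde z'|}\Big),\qquad \kappa(\rho)=\sum_{j\ge0}a_j\rho^j .
$$

Put $\kappa_0(\rho)=\frac12+\frac1\pi\arcsin\rho$ and $\kappa_1(\rho)=\frac1\pi+\int_0^\rho\kappa_0$. With $l\ge1$ hidden layers, $\kappa=\kappa^{(l)}$, where $\kappa^{(0)}(\rho)=\rho$ and $\kappa^{(l+1)}=\kappa^{(l)}\cdot(\kappa_0\circ\kappa_1^{\circ l})+\kappa_1^{\circ(l+1)}$ (Bietti and Mairal, 2019). The arcsine series gives the only properties we use:

$$
a_j\ge0,\qquad \sum_ja_j<\infty,\qquad a_j\ge c(1+j)^{-2}\ \text{ for even }j. \tag{1}
$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathcal K$. The *trained wide network* $f_m^N$ is the gradient flow of $R_N(f)+\lambda\|f\|_{\mathcal H}^2$ in $\mathcal H$, with $\lambda\ge0$, started at zero and stopped at time $T\in[0,\infty]$. A tuning $(T,\lambda,z_0,\varsigma)$ is *admissible* if $|z_0|,\varsigma,1/\varsigma\le(Nm)^{10}$. It may depend on the training data and on the model.

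In analogy with the restricted class of RHE, let $\Phi^\alpha$ contain all $f$ such that $\|f\|_{\mathcal H},|z_0|,\varsigma,1/\varsigma\le\alpha$ for some $z_0,\varsigma$. With $R^\alpha=\inf_{f\in\Phi^\alpha}R(\bar f)$,

$$
R(\bar f_m^N)=\underbrace{R(f_m^*)}_{\text{Bayes risk}}+\underbrace{R^\alpha-R(f_m^*)}_{\text{approximation error}}+\underbrace{R(\bar f_m^N)-R^\alpha}_{\text{generalization error}} .
$$

The last term is nonnegative whenever $f_m^N\in\Phi^\alpha$.

### 2.3 Examples

Both examples have $d\ge2$, unit Fréchet margins and distribution function $e^{-V_\theta}$. In the *logistic model*, $V_\theta(x)=(\sum_jx_j^{-1/\theta})^\theta$ and $\Theta\subset(0,1)$.

The *Brown–Resnick model* has a power variogram with positive scale and exponent in $(0,2)$, and is observed at $d$ distinct sites. We let $\theta$ be one of its two parameters. Our constants are uniform over compact ranges of the other, so the lower bounds also apply to joint estimation.

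## 3 Bayes risk

We first replace the Bayes estimator by an explicit one. For $\beta\in\{0,\dots,q\}^d\setminus\{0\}$, consider either family of features

$$
\psi_\beta(x)=e^{-\langle\beta,x\rangle}\qquad\text{or}\qquad\psi_\beta(x)=\prod_j(\log x_j)^{\beta_j}, \tag{2}
$$

and let $\bar\psi=m^{-1}\sum_t\psi(Z^t)$.

**Lemma 3.1.** *In the logistic model, $R(f_m^*)\asymp1/m$. For either family in (2) and every $\varepsilon>0$, there are $q$ and $C_\varepsilon$ with the following property. For large $m$, some polynomial $P$ of degree at most $C_\varepsilon\log m$, with coefficients bounded by $m^{C_\varepsilon}$, satisfies $R(P(\bar\psi))\le(1+\varepsilon)R(f_m^*)$.*

## 4 Approximation error

The lower bound rests on three assumptions, all uniform in $\theta$. The first says that the tail index is one on an open set of directions.

**Assumption 4.1.** *We have $\mathbb P_\theta(|Z^1|>u)\le C/u$ for $u>0$. There is a nonempty open subset $\Omega$ of the unit sphere such that $p_\theta(\rho\omega)\ge c\rho^{-d-1}$ for $\omega\in\Omega$ and $\rho\ge1$.*

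The second bounds the information carried by extreme replicates.

**Assumption 4.2.** *The model is differentiable in quadratic mean, and its score satisfies $\mathbb E_\theta[S_\theta(Z^1)^2;|Z^1|\ge u]\le C/(1+u)$ for $u\ge0$.*

The third is a weak form of smoothness along rays.

**Assumption 4.3.** *For every $u\ge1$ and all $x$ outside a set of probability at most $Ce^{-u}$, we have $p_\theta(sx)\ge c\,p_\theta(x)$ whenever $|s-1|\le1/(2u)$.*

**Theorem 4.4.** *Under Assumptions 4.1–4.3, for all $\alpha\ge m$,*

$$R^\alpha\ge c\max\{m^{-1},\ (\log\alpha)^{-5/2}(\log m)^{-11}\}.$$

The exponent has an informal explanation. Put $K=\log\alpha$. A heavy-tailed sample typically lies at distance at least $m/\sqrt K$ from any $e^K$ prescribed points. On that scale the network behaves like a polynomial of degree $K$. Near the end of an interval, such a polynomial resolves a fraction $K^{-2}$ of its length. It therefore sees only replicates larger than $m/K^{5/2}$, and there are about $K^{5/2}$ of those.

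**Lemma 4.5.** *The logistic and Brown–Resnick models satisfy Assumptions 4.1–4.3.*

We state the matching construction in the space $\mathcal G_h$ of the Gaussian kernel $e^{-|z-z'|^2/(2h^2)}$. Section 5 transfers it to the network.

**Proposition 4.6.** *Consider the logistic model, fix $\varepsilon>0$, and let $m$ be large.*

*(a) For $\log m\le K\le m^{2/5}$, some $F\in\mathcal G_{m/K}$ has $\log\|F\|\le K\log^8m$ and $R(F)\le CK^{-5/2}$.*

*(b) For $K=m^{2/5}$, one can also achieve $R(F)\le(1+\varepsilon)R(f_m^*)$.*

*(c) If the input is $\log Z$, taken componentwise, some $F\in\mathcal G_{m^2}$ has $\log\|F\|\le C_\varepsilon\log^2m$ and $R(F)\le(1+\varepsilon)R(f_m^*)$.*

## 5 Generalization error

Training cannot produce a large norm from few simulations, even if it continues to interpolation.

**Lemma 5.1.** *For a model with unit Fréchet margins, with probability at least $1-C/m$, every admissible tuning gives $f_m^N\in\Phi^\alpha$ with $\alpha=(Nm)^C$.*

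Conversely, a single tuning learns every function whose norm is a small power of $N$:

$$
T=\infty,\qquad\lambda=N^{-1/2},\qquad z_0=0,\qquad\varsigma=N^{1/16}. \tag{3}
$$

**Lemma 5.2.** *Suppose $\mathbb P_\theta(|Z^1|>u)\le C/u$. Let $1\le h\le m^2$, and let $F\in\mathcal G_h$ have $R(F)\le1$. If $N\ge\max(m,\|F\|)^{1000}$, tuning (3) gives $\mathbb ER(\bar f_m^N)\le R(F)+Cm^{-3}$.*

## 6 The simulation budget for Bayes efficiency

### 6.1 Matching bounds

**Theorem 6.1.**

*(a) In the logistic and Brown–Resnick models, with probability at least $1-C/m$, every admissible tuning satisfies*

$$R(\bar f_m^N)\ge c\max\{m^{-1},\ (\log Nm)^{-5/2}(\log m)^{-11}\}.$$

*(b) In the logistic model, tuning (3) satisfies*

$$\mathbb ER(\bar f_m^N)\le C\max\{m^{-1},\ (\log N)^{-5/2}(\log m)^{25}\}.$$

*It is Bayes efficient if $\log N\ge m^{2/5}\log^9m$.*

*(c) In the logistic model with input $\log Z$, tuning (3) is Bayes efficient if $\log N/\log^2m\to\infty$.*

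### 6.2 Discussion of the rates

By part (a), even a risk of order $1/m$ requires $\log N\ge c\,m^{2/5}(\log m)^{-22/5}$. Thus, for wide networks in the logistic model, the power $m^2$ in the budget of RHE can be lowered to $m^{2/5}$ and no further. Early stopping and weight decay do not change this limit.

Parts (b) and (c) use the same architecture, algorithm and statistical experiment. Only the marginal scale differs. The effect of tails anticipated by RHE is therefore real, and here it accounts for the whole polynomial growth of $\log N$.

## 7 Conclusion

A wide, fully connected network trained on $N$ logistic data sets with Fréchet margins effectively uses about $(\log N)^{5/2}$ of the available replicates. This is an asymptotic statement, and we have not optimized the powers of $\log m$. It remains open how the exponent depends on the tail index, and how quickly feature learning overcomes the obstruction.

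## A Proofs of general results

### A.1 Two inequalities for polynomials

The first is a Bernstein inequality relative to the set where a polynomial is large. Related weak-type inequalities appear in Babenko (1992).

**Lemma A.1.** *Let $\gamma$ be a real vector-valued trigonometric polynomial of degree at most $k$, and let $E=\{s\in[0,2\pi]:|\gamma(s)|>1\}$. For $0<\eta\le1/(2k)$,*

$$\int_0^{2\pi}\log^+\frac{\eta|\gamma'(s)|}{e\max(1,|\gamma(s)|)}\,ds\le Ck\eta\log(1/\eta)\operatorname{Leb}(E).$$

*Proof.* Let $v=\log^+|\gamma|$, and let $U(s,\eta)$ be its harmonic extension to $z=e^{-\eta+is}$. Since $z^k\gamma$ is a polynomial in $z$, the logarithm of its norm is subharmonic. Hence

$$\log|\gamma(s\pm i\eta)|\le k\eta+U(s,\eta),\qquad\eta\ge0. \tag{4}$$

The right side is nondecreasing in $\eta$. Indeed, by Jensen's formula, $2v$ is the average over $\phi$ of $\log\big||\gamma|^2-e^{i\phi}\big|$. On the circle, each of these functions equals $\log|Q|$ for a polynomial $Q$ of degree at most $4k$. By reflection, we may place its zeros $\zeta$ outside the open disc. Then $\log|Q|$ is harmonic, and $\partial_\eta\log|Q|=-\sum_\zeta\operatorname{Re}\{z/(z-\zeta)\}\ge-2k$.

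Consequently $d_\eta=(v-U(\cdot,\eta))/\eta$ is at most $k$. It is nonpositive off $E$ and has integral zero, so $\|d_\eta\|_1\le2k\operatorname{Leb}(E)$.

Comparing Fourier coefficients shows that $\partial_sU(\cdot,\eta)$ is, up to sign, the limit as $\eta'\to0$ of $d_{\eta'}$ convolved with the conjugate Poisson kernel at radius $e^{-\eta}$. This kernel has $L^1$ norm $O(\log(1/\eta))$. Thus $\|\partial_sU(\cdot,\eta)\|_1\le Ck\log(1/\eta)\operatorname{Leb}(E)$.

Cauchy's estimate, (4) and monotonicity give $\log(\eta|\gamma'(s)|)\le1+\sup_{|s'-s|\le\eta}U(s',\eta)$. The integrand in the lemma is therefore at most $\eta|d_\eta(s)|+\int_{s-\eta}^{s+\eta}|\partial_sU(s',\eta)|\,ds'$. Integrate over $s$. ∎

The second inequality passes from growth along rays to smoothness at the origin.

**Lemma A.2.** *Let $P$ be a vector-valued polynomial on $\mathbb R^d$ of degree at most $k$, with homogeneous parts $P_j$, and put $M(x)=\max(2,|P(x)|)$. Let $2\le L\le m$ and $\varepsilon\ge0$. Suppose that, for $\omega$ in a subset of $\Omega$ of at least half its measure,*

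$$M(\rho\omega)\le M(\omega)\,e^{\sqrt{\varepsilon(\rho-1)}},\qquad1\le\rho\le L.$$

*Define $r$ by $1/r=C_*(\varepsilon\log^2m+k^2/L)$, with $C_*$ a sufficiently large constant. If $r\ge1$, then $M(0)\le2M(\omega)$ for these $\omega$, and*

$$|P_j(x)|\le M(0)\,(|x|/8r)^j,\qquad x\in\mathbb R^d,\ j\ge1.$$

*Proof.* Put $\varrho=C_*r\le L$ and $\gamma(s)=P((1+(L-1)\sin^2s)\omega)/M(\omega)$. This has degree at most $2k$, and $\log^+|\gamma(s)|\le\sqrt{\varepsilon L}\,|\sin s|$. The harmonic extension of $|\sin s|$ is at most $|s|+C\eta\log(2+1/\eta)$. For complex $s$ with $|s|\le2\sqrt{\varrho/L}$, (4) therefore gives

$$\log|\gamma(s)|\le C\sqrt\varrho\,(k/\sqrt L+\sqrt\varepsilon\log m)\le C.$$

Since $|\arcsin y|\le\pi|y|/2$ on the unit disc, it follows that $|P(\zeta\omega)|\le CM(\omega)$ for complex $|\zeta|\le\varrho/4$. Hence $|P_j(\omega)|\le CM(\omega)(4/\varrho)^j$. For large $C_*$ this implies $|M(\omega)-M(0)|\le M(\omega)/2$.

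By homogeneity, $|P_j|\le CM(0)(4/\varrho)^j$ on a fixed fraction of the unit ball. A polynomial of degree $j$ bounded by one on a fraction $\delta$ of a convex body in $\mathbb R^d$ is bounded by $(4d/\delta)^j$ on the whole body (Brudnyi and Ganzburg, 1973). Apply this to the scalar projections of $P_j$. ∎

### A.2 Approximation error

We prove Theorem 4.4. After rescaling the parameter, assume $\Theta\subset[-\frac12,\frac12]$. Fix a smooth probability density $\varphi$ supported in the interior of $\Theta$. For a bounded, possibly randomized estimator $H$, integration by parts gives

$$1=\int\varphi\,\partial_\theta\mathbb E_\theta H\,d\theta+\int\varphi'\,\mathbb E_\theta(H-\theta)\,d\theta, \tag{5}$$

as in the van Trees inequality (Gill and Levit, 1995). Here $\partial_\theta\mathbb E_\theta H=\sum_t\mathbb E_\theta[HS_\theta(Z^t)]$. The Cauchy–Schwarz inequality yields $R(f_m^*)\ge c/m$.

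Put $K=\log\alpha$ and $\Lambda=K^{5/2}\log^{11}m$. By the bound just proved, we may assume that $m$ is large and $\Lambda\le m$. Fix $f\in\Phi^\alpha$.

**Step 1: splitting the sample.** Let

$$L=\frac m{\sqrt K\log^2m},\qquad w(x)=\frac{e^{-|x|/L}}{1+\sqrt K|x|/L}.$$

Independently label replicate $t$ *small* with probability $w(Z^t)$, and *large* otherwise. Write $Z=X+Y$, where $X$ keeps the large replicates and $Y$ the small ones, with zeros elsewhere. Given $\theta$ and $X$, the small replicates are independent with density $q_\theta\propto wp_\theta$.

With probability at least $1-m^{-10}$, all small replicates have norm at most $11L\log m$. Assumption 4.1 gives

$$\mathbb E|Y|^2\le(mL/\sqrt K)\,\mathbb E\min(|Z^1|,L)\le CL^2\log^3m.$$

Chernoff's inequality for the truncated summands shows that, with probability at least $1-2m^{-10}$,

$$|Y|^2\le CL^2\log^3m=Cm^2/(K\log m). \tag{6}$$

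Truncation at $u$ also gives $\mathbb P(|Z|>u)\le Cm/u$. In particular, $\mathcal B=\{|z|\le m^3\}$ has probability at least $1-Cm^{-2}$.

We next show that $Z$ stays away from every fixed affine line. A ball of radius $u\ge1$ in $\mathbb R^d$ misses one of the shells with radii $[u,2u]$ and $[5u,6u]$. Each has probability at least $c/u$. Take $u=m/(C_1K)$ and any $z\in\mathbb R^D$. Except with probability $e^{-cC_1K}$, at least $cm/u$ indices satisfy $|Z^t-z^t|>u$, and then $|Z-z|^2\ge cmu$. Define $\tau\asymp m/\sqrt K$ by $(4\tau)^2=cmu$. Covering the relevant segment with $Cm^3$ balls of radius $3\tau$, and choosing $C_1$ large, gives

$$\mathbb P\{Z\in\mathcal B,\ \operatorname{dist}(Z,\ell)\le2\tau\}\le\alpha^{-18} \tag{7}$$

for every affine line or point $\ell$.

**Step 2: reduction to polynomials.** We construct polynomials $g_x$ on $\mathbb R^D$, of degree at most $k=\lceil30K\rceil$ and independent of $\theta$, such that

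$$\mathbb P\{|f(Z)-g_X(Y)|>m^{-2}\}\le Cm^{-2}. \tag{8}$$

Let $\mathbb Q$ be the marginal law of $Z$ restricted to $\mathcal B$, and let $\iota:\mathcal H\to L^2(\mathbb Q)$ be the restriction map. The function $v=(\iota\iota^*+\alpha^{-10})^{-1}\iota f$ has norm at most $\alpha^6$. Hence

$$f_1=\iota^*v=\int\mathcal K(\cdot,z')v(z')\,\mathbb Q(dz')$$

satisfies $\|f-f_1\|_{L^2(\mathbb Q)}=\alpha^{-10}\|v\|\le\alpha^{-4}$.

Take $x,z'\in\mathcal B$, so that $|\tilde x|,|\tilde z'|\le3\alpha^4$. Let $\ell_{z'}=z_0+\mathbb R(z'-z_0)$, and suppose $\operatorname{dist}(x,\ell_{z'})\ge\tau$. The component $n$ of $\tilde x$ orthogonal to $\tilde z'$ then has $|n|\ge\tau/\varsigma$.

Perturb $x$ by a complex vector of norm at most $\tau/10$. The bilinear squares $\tilde x\cdot\tilde x$ and $n\cdot n$ change by relative amounts at most $0.21$. With $\sigma=|n|^2/|\tilde x|^2\in(0,1]$ evaluated before the perturbation, the squared argument of $\kappa$ becomes $1-\sigma(1+\epsilon)$ with $|\epsilon|<0.6$. This lies in the open unit disc. By (1), $\mathcal K(x+\cdot,z')$ is holomorphic and bounded by $C\alpha^8$ on this complex ball. Its Taylor polynomial of degree $k$ has error at most $C\alpha^82^{-k}$ for $|y|\le\tau/20$.

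Define $g_x$ by integrating these Taylor polynomials against $v\,d\mathbb Q$, omitting all $z'$ with $\operatorname{dist}(x,\ell_{z'})<\tau$. Put $g_x=0$ for $x\notin\mathcal B$. By (7) and Fubini's theorem,

$$\mathbb E\big[|f_1(Z)-g_X(Y)|;\ Z\in\mathcal B,\ |Y|\le\tau/20\big]\le C\alpha^{14}(2^{-k}+\alpha^{-18})\le Cm^{-4}.$$

Together with (6), this proves (8).

Write $g=g_X$ and $Q(\theta)=\mathbb E_\theta\min\{1,(g(Y)-\theta)^2\}+m^{-2}$. On the support of $\varphi$ we have $\min\{1,(f-\theta)^2\}\le C(\bar f-\theta)^2$. Therefore

$$\int_{\operatorname{supp}\varphi}Q(\theta)\,d\theta\le C\{R(\bar f)+m^{-2}\}. \tag{9}$$

Until the end of Step 6, we fix $\theta$ and omit it from the notation.

**Step 3: a Bernstein inequality for the small replicates.** Let $D_t=y^t\cdot\nabla_{y^t}$ and $DG=(D_tG)_{t\le m}$. Apply Assumption 4.3 with $u=11\log m$. Let $A$ be the event that every small replicate avoids its exceptional set and has norm at most $uL$. Then $\mathbb P(A^c)\le Cm^{-10}$. On $A$, small replicates satisfy $q(sY^t)\ge cq(Y^t)$ for $|s-1|\le1/(2u)$.

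We claim that, with $b_0=Ck\log^2m$, every vector-valued polynomial $G$ of degree at most $k$ and every $M>0$ satisfy

$$\mathbb E\Big[\mathbf 1_A\log^+\frac{|DG(Y)|}{b_0\max(M,|G(Y)|)}\Big]\le\frac12\,\mathbb P(|G(Y)|>M). \tag{10}$$

We argue conditionally on $X$, on which $G$ may depend.

Put $\delta=1/(8u)$. For each small replicate draw an independent uniform angle $\phi_t$, and set $W_t=Y^t/(1+\delta\cos\phi_t)$. The pair $(W_t,\phi_t)$ has density

$$\pi(x,\phi)=(2\pi)^{-1}q(x(1+\delta\cos\phi))(1+\delta\cos\phi)^d.$$

Call $t$ *active* with probability $\operatorname{ess\,inf}_\phi\pi(W_t,\phi)/\pi(W_t,\phi_t)$. On $A$ this is at least $c$. Given $W_t$ and activity, the angle is uniform. Adding a common $s$ to all active angles therefore preserves the joint law. If $Y(s)$ is the resulting sample, then $\gamma(s)=G(Y(s))$ is a stationary random trigonometric polynomial of degree at most $k$.

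We have $\gamma'(0)=\delta\sum_t\epsilon_tD_tG(Y)$, where $\epsilon_t=-\mathbf 1\{t\text{ active}\}\sin\phi_t/(1+\delta\cos\phi_t)$. Given $Y$ in $A$, these variables are independent, symmetric and bounded, with variance at least $c$ for small $t$. By the Paley–Zygmund inequality, $|\gamma'(0)|\ge c\delta|DG(Y)|$ with conditional probability at least $c$. Apply Lemma A.1 to $\gamma/M$, take expectations and use stationarity:

$$\mathbb E\Big[\mathbf 1_A\log^+\frac{c\delta\eta|DG|}{\max(M,|G|)}\Big]\le Ck\eta\log(1/\eta)\,\mathbb P(|G|>M).$$

Taking $\eta$ to be a small multiple of $1/(k\log m)$ proves (10).

**Step 4: a smooth cutoff.** Let $G_j(y)$ be the array of all partial derivatives of order $j$ of $s\mapsto g(s_1y^1,\dots,s_my^m)$ at $s=(1,\dots,1)$. It is a polynomial of degree at most $k$, with $G_0=g$ and $G_{k+1}=0$. For an index tuple $\mathbf t$,

$$D_tG_j[\mathbf t]=G_{j+1}[\mathbf t,t]+\#\{i:t_i=t\}\,G_j[\mathbf t].$$

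Thus $|DG_j-G_{j+1}|\le k|G_j|$. Put $b=e(b_0+k)$, $a=2eb$ and $\mathbf G=(a^{-j}G_j)_{0\le j\le k}$. Then

$$|D\mathbf G|\le(a+k)|\mathbf G|,\qquad a\le CK\log^2m. \tag{11}$$

We show that

$$p_*:=\mathbb P(|\mathbf G(Y)|>2)\le CQ\log m. \tag{12}$$

Let $h_j=\log^+(|G_j|/b^j)$, and let $\xi_j$ be the random variable on the left of (10) for $G=G_j$ and $M=b^j$. On $A$ we have $h_{j+1}\le(h_j+\xi_j-1)_+$. On $A_0=A\cap\{|g|\le1\}$, summation gives

$$h_n+\#\{j\le n:h_j>0\}\le\Xi_n:=\sum_{j<n}\xi_j .$$

Let $p_0=\mathbb P(A_0^c)\le CQ$. By (10),

$$\mathbb E\Xi_n\le\tfrac12\sum_{j<n}\mathbb P(h_j>0)\le\tfrac12(np_0+\mathbb E\Xi_n),$$

and hence $\mathbb E\Xi_n\le np_0$. By Markov's inequality, the probability that $A_0$ occurs and $h_j>j$ for some $j\in(n/2,n]$ is at most $2p_0$. Sum over dyadic $n\le2k$. Outside an event of probability $Cp_0\log m$, we obtain $|G_j|\le(eb)^j$ for all $j$, so that $|\mathbf G|^2\le4/3$. This proves (12).

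Define the estimator

$$H=g(Y)\min\{1,(7-|\mathbf G(Y)|)_+\}.$$

It does not depend on $\theta$. It is bounded by $7$, is a Lipschitz function of $\mathbf G$, and equals $g$ when $|\mathbf G|\le6$. By (12),

$$\mathbb E(H-\theta)^2\le CQ\log m. \tag{13}$$

**Step 5: dependence on one replicate.** Fix $t$. Call the other replicates and their labels the *context*. Given the context, write $\mathbf G(x)$ and $H(x)$ for the values obtained when replicate $t$ is small and equals $x$. The function $\mathbf G(x)$ is a polynomial of degree at most $k$. Let

$$\Psi=\log\max(2,|\mathbf G|),\qquad\mathcal E_t=\int(D_t\Psi)^2\,wp\,dx.$$

By (11), $\sum_t\mathbb E\mathcal E_t\le(a+k)^2p_*$. Since $w\ge c/\sqrt K$ on $|x|\le L$, Assumption 4.1 gives

$$\int_\Omega\int_1^L\{\partial_\rho\Psi(\rho\omega)\}^2\,d\rho\,d\omega\le C\sqrt K\,\mathcal E_t.$$

By the Markov and Cauchy–Schwarz inequalities, $\mathbf G$ satisfies the growth condition of Lemma A.2 with $\varepsilon_t=C\sqrt K\mathcal E_t$. Denote the resulting radius by $\rho_t$. If $\rho_t\ge1$, then

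$$|\mathbf G(x)-\mathbf G(0)|\le\max(2,|\mathbf G(0)|)\,\frac{|x|}{4\rho_t},\qquad|x|\le\rho_t. \tag{14}$$

In every context it follows that

$$|H(x)-H(0)|\le C(1+|x|)/\rho_t. \tag{15}$$

Indeed, this is trivial if $\rho_t<\max(1,|x|)$. Otherwise, either $|\mathbf G(0)|\ge10$ and both values vanish, or the Lipschitz property applies.

Set $r_0=L/(2C_*k^2)$. Then $m/r_0\asymp K^{5/2}\log^2m$, and $r_0\ge c\log^9m$. Call a context *regular* if $\rho_t\ge r_0$ and $|\mathbf G(0)|\le4$. In such a context, $H=g$ on $|x|\le r_0$. By Lemma A.2 it is there within $Cm^{-4}$ of its Taylor polynomial of degree $J=\lceil2\log m\rceil$.

There are two kinds of irregular context. If $\rho_t<r_0$, then $1/\rho_t\le2C_*\varepsilon_t\log^2m$. If $\rho_t\ge r_0$ and $|\mathbf G(0)|>4$, then (14) gives $|\mathbf G(x)|>2$ throughout $|x|\le r_0$. Replicate $t$ is small and in this ball with probability at least $1/2$, so contexts of the second kind have probability at most $2p_*$. With $\Delta_t=\mathbb E[1/\rho_t;\text{irregular}]+m^{-4}$, we conclude that

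$$\sum_t\Delta_t\le C\big(\sqrt K\,a^2\log^2m+m/r_0\big)p_*+m^{-3}\le CK^{5/2}Q\log^7m. \tag{16}$$

Average over contexts, using (15) for the irregular ones. This gives a polynomial $P_t$ of degree at most $J$ with

$$\big|\mathbb E[H\mid Z^t=x,\ t\text{ small}]-\mathbb EH-P_t(x)\big|\le C\Delta_t(1+|x|),\qquad|x|\le r_0. \tag{17}$$

**Step 6: the information bound.** Let $H_t$ be the conditional expectation of $H-\mathbb EH$ given replicate $t$ and its label, and put $\sigma_t^2=\mathbb EH_t^2$. Independence gives $\sum_t\sigma_t^2\le\operatorname{Var}H$. Since $w\ge c$ on $|x|\le r_0$, Assumption 4.1 and (17) imply

$$\int_\Omega\int_1^{r_0}P_t(\rho\omega)^2\,d\rho\,d\omega\le Cr_0^2(\sigma_t^2+r_0\Delta_t^2).$$

On an interval, the maximum of a polynomial of degree $J$ is at most $J+1$ times its root mean square, by the Legendre expansion. On half of the directions we therefore have

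$$\sup_{1\le\rho\le r_0}|P_t(\rho\omega)|\le B_t:=CJ(\sqrt{r_0}\,\sigma_t+r_0\Delta_t).$$

Apply Lemma A.2 to $P_t/B_t$, with $\varepsilon=0$ and length $r_0$. For $r_1=r_0/(C_*J^2)\ge1$, it yields $|P_t(0)|\le CB_t$, and $|P_t(x)-P_t(0)|\le CB_t|x|/r_1$ on $|x|\le r_1$.

Let $E_t$ be the event that replicate $t$ is small and has norm at most $r_1$, and write $S=S(Z^t)$. Integrating the tail bounds in Assumptions 4.1 and 4.2, and using $1-w(x)\le2\sqrt K|x|/L$, gives

$$\mathbb E[(1+|Z^t|)|S|;E_t]\le C\log m,\qquad\mathbb E[1+S^2;E_t^c]\le C/r_1.$$

The score has mean zero, so $\mathbb E[HS]=\mathbb E[(H_t-P_t(0))S]$. Use (17) on $E_t$ and Cauchy–Schwarz on its complement:

$$|\mathbb E[HS]|\le\frac{CB_t\log m}{r_1}+\frac{C\sigma_t}{\sqrt{r_1}}\le C\Big(\frac{\sigma_t}{\sqrt{r_0}}+\Delta_t\Big)\log^4m.$$

Summing over $t$ and applying (13) and (16) gives

$$|\partial_\theta\mathbb E_\theta H|\le C\big\{\sqrt{\Lambda Q(\theta)}+\Lambda Q(\theta)\big\}.$$

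Insert this and (13) into (5), and use (9). With $\bar R=R(\bar f)+m^{-2}$, we get $1\le C(\sqrt{\Lambda\bar R}+\Lambda\bar R)$. Since $\Lambda\le m$, it follows that $R(\bar f)\ge c/\Lambda$. ∎

### A.3 Generalization error

*Proof of Lemma 5.1.* Let $\mathbf K=(\mathcal K(Z_i,Z_l))_{i,l}$ and $\boldsymbol\theta=(\theta_i)_i$. When $\mathbf K$ is invertible, the flow equals $\sum_ic_i\mathcal K(\cdot,Z_i)$ with

$$c=(\mathbf K+N\lambda I)^{-1}\big(I-e^{-2T(\mathbf K/N+\lambda I)}\big)\boldsymbol\theta .$$

Its squared norm is thus at most $CN/\lambda_{\min}(\mathbf K)$. We bound the eigenvalue by Hadamard powers, as in Oymak and Soltanolkotabi (2020).

Fréchet margins have a bounded density and tail at most $1/u$. So, with probability at least $1-C/m$, we have $|Z_i|\le Nm^2$ and $|Z_i-Z_l|\ge1/(N^2m)$ for all $i\ne l$. For $u_i=\tilde Z_i/|\tilde Z_i|$ and every admissible tuning, Lagrange's identity then gives

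$$1-\langle u_i,u_l\rangle^2\ge\frac{|Z_i-Z_l|^2}{\varsigma^2|\tilde Z_i|^2|\tilde Z_l|^2}\ge(Nm)^{-C}.$$

Choose an even $j\le(Nm)^C$ such that all off-diagonal entries of $(\langle u_i,u_l\rangle^j)$ are at most $1/(2N)$. Gershgorin's theorem and (1) yield $\lambda_{\min}(\mathbf K)\ge a_j/2\ge(Nm)^{-C}$. ∎

For the remaining proofs, recall that $\mathcal G_h$ is the tensor product of its univariate versions. In one dimension, with $h=1$ and $A$ entire,

$$\|A(x)e^{-x^2/2}\|^2=\frac1\pi\int_{\mathbb C}|A(\zeta)|^2e^{-|\zeta|^2}\,d\zeta, \tag{18}$$

where $d\zeta$ is area measure (Steinwart et al., 2006). In particular, the functions $x^je^{-x^2/2}/\sqrt{j!}$ are orthonormal.

*Proof of Lemma 5.2.* Put $\Gamma=\varsigma^2/h^2\ge\varsigma$. For $u=(u',u_0)\in\mathbb R^{D+1}$, define

$$F_1(u)=F(\varsigma u')\,u_0\,e^{-\Gamma(u_0-1)^2/2}.$$

Its norm for the kernel $e^{-\Gamma|u-v|^2/2}$ is at most $2\|F\|$. On the unit sphere, this kernel equals $\sum_je^{-\Gamma}\Gamma^j\langle u,v\rangle^j/j!$. By the second moment of the Poisson law and (1), its even coefficients are at most $C\Gamma^2a_j$. Hence

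$$f(z)=|\tilde z|\{F_1(u)+F_1(-u)\},\qquad u=\tilde z/|\tilde z|,$$

belongs to $\mathcal H$, with $\|f\|_{\mathcal H}^2\le C\Gamma^2\|F\|^2\le CN^{1/4}\|F\|^2$. Explicitly, with $u_0=1/|\tilde z|$,

$$f(z)=F(u_0z)e^{-\Gamma(1-u_0)^2/2}-F(-u_0z)e^{-\Gamma(1+u_0)^2/2}.$$

The supremum and the Lipschitz constant of $F$ are at most $\|F\|$. Thus $|f-F|\le C\|F\|/\varsigma$ on $|z|\le\varsigma^{1/4}$, and $|f-F|\le3\|F\|$ everywhere. It follows that $\mathbb E(f-F)^2\le Cm\|F\|^2\varsigma^{-1/4}\le Cm^{-6}$.

Under (3), $f_m^N$ minimizes $R_N+N^{-1/2}\|\cdot\|_{\mathcal H}^2$. Comparison with zero gives $\|f_m^N\|_{\mathcal H}\le CN^{1/4}$. Comparison with $f$ gives

$$\mathbb ER_N(\bar f_m^N)\le R(f)+CN^{-1/4}\|F\|^2\le R(F)+Cm^{-3}.$$

The kernel is bounded by a constant on $|z|\le\varsigma$, and the clipped loss is bounded and Lipschitz. Symmetrization and contraction therefore bound the expected difference between population and empirical risk by $CN^{-1/4}+C\,\mathbb P(|Z|>\varsigma)\le Cm^{-3}$. ∎

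### A.4 Joint result

*Proof of Theorem 6.1.* Part (a) combines Theorem 4.4 with Lemmas 4.5 and 5.1.

The risk bound in (b) is trivial if $\log N<\log^{10}m$ or if $m$ is bounded. Otherwise, apply Proposition 4.6(a) with $K=\min(m^{2/5},\log N/\log^9m)$, followed by Lemma 5.2. The two efficiency statements follow likewise from Proposition 4.6(b) and (c). The trained network does not depend on $\varepsilon$, so we may let $\varepsilon\to0$ after $m\to\infty$. ∎

## B Proofs of applicability to examples

### B.1 Max-stable distributions

*Proof of Lemma 4.5.* Both models are differentiable in quadratic mean, with density

$$p_\theta=e^{-V_\theta}\sum_{\mathcal P}\prod_{B\in\mathcal P}(-\partial_BV_\theta),$$

where the sum is over partitions of $\{1,\dots,d\}$ (Dombry et al., 2017, equation (1) and Section 4). Each summand is nonnegative and homogeneous of degree $-d-|\mathcal P|$. Also $V_\theta(x)\le\sum_j1/x_j$. Assumption 4.3 follows, with exceptional set $\{\min_jx_j<1/u\}$.

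The term with one block is the density $\nu_\theta$ of the exponent measure. It is positive on the open orthant, continuous in $(\theta,x)$ and homogeneous of degree $-d-1$. Together with the Fréchet margins, this gives Assumption 4.1 for any $\Omega$ whose closure lies in the open orthant.

For Assumption 4.2, let $l=\partial_\theta\log\nu_\theta$. In the logistic model, $\nu_\theta$ is a smooth function of $\theta$ times $\prod_jx_j^{-1/\theta-1}(\sum_jx_j^{-1/\theta})^{\theta-d}$. In the Brown–Resnick model it is of Gaussian form in the log-ratios $\log(x_i/x_j)$. In both cases $l$ is homogeneous of degree zero and grows at most quadratically in the log-ratios. These have exponential tails under $\nu_\theta$ on $\{x_j>1\}$. Hence, uniformly in $\theta$,

$$\int_{|x|>u}(1+l^2)\,\nu_\theta\,dx\le C/u,\qquad|\partial_\theta V_\theta(x)|\le C\sum_j1/x_j. \tag{19}$$

A replicate $W$ is the componentwise maximum of a Poisson process with intensity $\nu_\theta$. Call a point extremal if it attains this maximum in some coordinate, and let $\phi_j$ be the point doing so in coordinate $j$. The distinct extremal points have joint density $e^{-V_\theta(W)}\prod\nu_\theta(\phi)$ (Dombry and Éyi-Minko, 2013). Therefore

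$$S_\theta(W)=-\partial_\theta V_\theta(W)+\mathbb E\Big[\sum_{\phi\text{ extremal}}l(\phi)\,\Big|\,W\Big].$$

It suffices to bound $\mathbb E[F_j(\phi_j);|W|\ge u]$ for $F_j(x)=l(x)^2+x_j^{-2}$. Conditioning on $W_j<x_j$ only deletes Poisson points. The Mecke formula thus bounds this expectation by

$$\int F_j(x)\,e^{-1/x_j}\big(\mathbf 1\{|x|\ge u/2\}+C/(1+u)\big)\,\nu_\theta(x)\,dx.$$

By homogeneity, $\int F_je^{-1/x_j}\nu_\theta=2+\int_{x_j>1}l^2\nu_\theta$. Since $x_j^{-2}e^{-1/x_j}$ is bounded, (19) gives the required bound $C/(1+u)$. ∎

### B.2 Moment estimators in the logistic model

We need two facts about analytic dependence on $\theta$. First, write

$$V_\theta(x)=\big(\max_jx_j^{-1}\big)\Big(\sum_j\varrho_j^{1/\theta}\Big)^\theta,\qquad0\le\varrho_j\le1,\quad\max_j\varrho_j=1.$$

The maps $\theta\mapsto\varrho^{1/\theta}$ are holomorphic and bounded by one on $\operatorname{Re}\theta>0$, and so are locally equicontinuous. On a fixed complex neighbourhood of $\Theta$, the function $V_\theta(x)$ is consequently holomorphic, with $\operatorname{Re}V_\theta(x)\ge0$ and $|V_\theta(x)|\le C\max_jx_j^{-1}$.

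For independent unit exponentials $E_j$, we have $\mathbb E_\theta e^{-\langle\beta,Z^1\rangle}=\mathbb Ee^{-V_\theta(E_1/\beta_1,\dots,E_d/\beta_d)}$. The first family in (2) thus has analytic means and covariances.

For $u\ge1$, define

$$\chi_u(x)=u\Big\{1-\prod_{j=1}^2\big(2e^{-x_j/u}-e^{-2x_j/u}\big)\Big\}\in[0,u].$$

Its mean is $\mu_u(\theta)=u\,\mathbb E[1-e^{-V_\theta(T_1,T_2)/u}]$. Here $V_\theta$ is the bivariate exponent function, and the $T_j$ are independent maxima of two unit exponentials. Since $\mathbb E(1/T_j)<\infty$, the functions $\mu_u$ are holomorphic and bounded near $\Theta$, uniformly in $u$. For real $\theta$ we have $\partial_\theta V_\theta>0$, so $\mu_u'\ge\mu_1'\ge c$. Hence $\mu_u^{-1}$ is holomorphic and uniformly bounded within a fixed distance of $\mu_u(\Theta)$.

Second, a replicate can be written as $((A/E_j)^\theta)_j$, with $A$ positive $\theta$-stable. Its logarithm has moment generating function

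$$\Gamma\Big(1-\sum_js_j\Big)\prod_j\Gamma(1-\theta s_j)\Big/\Gamma\Big(1-\theta\sum_js_j\Big).$$

The second family in (2) therefore also has analytic means and covariances. Moreover, $\mathbb E_\theta(\log Z^1_1-\log Z^1_2)^2=\pi^2\theta^2/3$.

*Proof of Lemma 3.1.* Fix $q\ge2$, and let $\mu(\theta)$ and $\Sigma(\theta)$ be the mean and the positive definite covariance of $\psi$. There is an analytic function $\vartheta$ near $\mu(\Theta)$ with $\vartheta(\mu(\theta))=\theta$: use $\chi_1$ for the first family and the squared log-ratio for the second. With $I_q=\mu'^\top\Sigma^{-1}\mu'>0$, define the one-step estimator

$$G(y)=\vartheta+\frac{\mu'(\vartheta)^\top\Sigma(\vartheta)^{-1}(y-\mu(\vartheta))}{I_q(\vartheta)},\qquad\vartheta=\vartheta(y).$$

At $y=\mu(\theta)$, it has value $\theta$ and gradient $\Sigma^{-1}\mu'/I_q$.

A function analytic near a compact subset of Euclidean space can be approximated there by polynomials at a geometric rate in the degree (Siciak, 1962). Take $P$ of degree $O(\log m)$ within $1/m$ of $G$ on a compact neighbourhood $U$ of $\mu(\Theta)$. Its coefficients are $m^{O(1)}$, because $U$ contains a cube.

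Truncation and Hoeffding's inequality give $\mathbb P(\bar\psi\notin U)\le C\exp(-m^c)$. Every fixed moment of $P(\bar\psi)$ is at most $\exp(C\log^2m)$, so this event is negligible. Taylor expansion and $\mathbb E|\bar\psi-\mu|^4=O(m^{-2})$ now give

$$mR(P(\bar\psi))\longrightarrow\mathbb E[1/I_q(\theta)].$$

Since $\mu'=\mathbb E_\theta[\psi S_\theta]$, the number $I_q$ is the squared norm of the projection of the score onto the centred features. Polynomials in $(e^{-x_j})_j$, and in $(\log x_j)_j$, are dense in $L^2(p_\theta)$, because these vectors have exponential moments. Thus $I_q$ increases to the Fisher information $I$, and $\mathbb E[1/I_q]\to\mathbb E[1/I]$.

Finally, $\sqrt m(f_m^*-\theta)$ converges in law to $\mathcal N(0,1/I(\theta))$ at interior parameters (RHE, Theorem 3.1 and Lemma 3.5). Fatou's lemma gives $\liminf mR(f_m^*)\ge\mathbb E[1/I]$. Taking $q$ large completes the proof. ∎

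### B.3 Approximation in the logistic model

**Lemma B.1.** *Let $1\le K\le m^{2/5}$, $h=m/K$, $u=m/K^{5/2}$ and $M=\log^3m$. Let $\beta\in\mathbb N_0^D$ satisfy $\sum_i\beta_i=O(\log m)$. For large $m$, some $F\in\mathcal G_h$ has*

$$\mathbb E\big(F(Z)-e^{-\langle\beta,Z\rangle/u}\big)^2\le e^{-M},\qquad\log\|F\|\le\tfrac12K\log^8m.$$

*Proof.* Consider a coordinate with $\beta_i>0$, and rescale it by $h$. The target is then $e^{-bx}$ on $x\ge0$, with $b=\beta_iK^{3/2}\ge1$. For a standard normal $\xi$, we have $e^{-bx}=\mathbb E\cos(\xi\sqrt{2bx})$. Define the entire function

$$A(x)=\mathbb E\big[\cos(\xi\sqrt{2bx});\ |\xi|\le\sqrt{2M}\big]\sum_{j\le3M^2}\frac{(x^2/2)^j}{j!}.$$

On $x\ge0$, the function $A(x)e^{-x^2/2}$ is bounded by one and lies within $Ce^{-M}$ of $e^{-bx}$. To see this, use a Poisson tail bound for $x\le M$, and $e^{-bx}\le e^{-M}$ for $x>M$. For complex arguments,

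$$|A(\zeta)|\le e^{2\sqrt{bM|\zeta|}}(1+|\zeta|^2)^{3M^2}.$$

By (18), the logarithm of its norm is at most $C\{(bM)^{2/3}+M^2\log M\}$. There are $O(\log m)$ such coordinates.

On the remaining coordinates we must approximate the constant one. Let $B=e^{2M}$, $\phi_0(x)=e^{-x^2/(2h^2)}$ and $\phi_1(x)=e^{-x^2/(2B^2)}-\phi_0(x)$. By (18), $\|\phi_0\|=1$ and $\|\phi_1\|\le1+\sqrt{B/h}\le B$. With $n=\lceil C(K+M)\rceil$, put

$$W(z)=\sum_{|I|\le n}\ \prod_{i\in I}\phi_1(z_i)\prod_{i\notin I}\phi_0(z_i),$$

where all indices range over the remaining coordinates. Then $\|W\|\le(n+1)(DB)^n$.

Given $z$, label these coordinates independently by $0$, $1$ or $2$, with probabilities $\phi_0$, $\phi_1$ and $1-\phi_0-\phi_1$. Then $W(z)$ is the probability of no label $2$ and at most $n$ labels $1$. Under the model, a label $2$ occurs with probability at most $CD/B$. Given $\theta$, each replicate independently contains a label $1$ with probability at most $C/h$. Chernoff's inequality gives $\mathbb E(1-W)\le CDe^{-2M}$.

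The tensor product of $W$ and the univariate approximations has the asserted error and norm. ∎

*Proof of Proposition 4.6.* For (a), set $u=m/K^{5/2}$ and $\bar\chi=m^{-1}\sum_t\chi_u(Z^t)$. Since $0\le\chi_u\le u$ and its mean is bounded, $\operatorname{Var}_\theta\bar\chi\le CK^{-5/2}$. By Bernstein's tail inequality, a deviation of fixed size has probability at most $2e^{-cK^{5/2}}$.

Approximate $\mu_u^{-1}$ within $1/m$, on a neighbourhood of $\mu_u(\Theta)$ of fixed width, by a polynomial $P$ of degree $O(\log m)$ with coefficients $m^{O(1)}$. Section B.2 makes these bounds uniform in $u$. As $\log m\le K\le m^{2/5}$,

$$R(P(\bar\chi))\le CK^{-5/2}+Cm^{-2}+\exp(C\log^2m-cK^{5/2})\le CK^{-5/2}.$$

Expanding $P(\bar\chi)$ gives a linear combination of the exponentials in Lemma B.1. The absolute coefficients sum to at most $\exp(C\log^2m)$. Replace each exponential by its approximation. The resulting $L^2$ error is at most $\exp(C\log^2m-\frac12\log^3m)$, and the logarithm of the norm is at most $K\log^8m$.

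Part (b) follows by the same replacement, with $u=1$, applied to Lemma 3.1 with the first family of features.

For (c), use the second family. Then $P(\bar\psi)$ is a polynomial in $x=\log z$ of degree $O(\log m)$, with absolute coefficient sum $m^{O(1)}$ and bounded fourth moment. Put $F(x)=P(\bar\psi)e^{-|x|^2/(2h^2)}$ with $h=m^2$. By (18), $\log\|F\|=O(\log^2m)$. Moreover,

$$\mathbb E\big(F-P(\bar\psi)\big)^2\le h^{-4}\,\mathbb E\big[P(\bar\psi)^2\,|\log Z|^4\big]=O(m^{-6}),$$

which is negligible compared with the Bayes risk. ∎
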